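# How Large an Experiment Is Needed to Learn an Optimal Group Allocation?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A planner forms groups with $K$ distinct roles from $M$ equally frequent types per role, and learns about bounded group outcomes from a one-shot pilot experiment. This paper asks how the pilot must grow with $M$, for fixed $K$ and a fixed small regret. The model for mean outcomes may be any class that is closed under relabeling, deleting and duplicating types. Each such model has an integer index $J\le K$, defined by how good groups can be recombined. If the model is also closed under imposing a floor on the means, the minimax pilot size is zero for $J=0$, of order $M$ for $J=1$, and of order $M^J\log M$ for $J\ge2$. Random assignment attains these orders when followed by a single linear program that does not use the model. Without floors the upper bounds still hold and the pilot size is either $O(M)$ or $\Omega(M^2)$, but an example with $K=3$ has exponent $5/2$. The program also gives finite-sample confidence bounds for the maximum value, and it extends to quantiles when the model is imposed on exceedance probabilities. The constants are large, and computational efficiency is not claimed.

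## 1 Introduction

Regrouping people is an attractive policy because it uses no new resources. Its cost is informational, since the number of possible group compositions grows much faster than the number of types. Bhattacharya (2006) showed how to infer an optimal allocation when every composition is observed many times. He also pointed out that three coarse student characteristics already produce 171 kinds of double room. He argued that a model of outcomes would not cure this "small-cell" problem, saw no clear way to use a model for quantile objectives, and recommended working with few types.

This leaves a basic question open. Which assumptions allow a planner to find a nearly optimal allocation while most compositions remain untried, and how much data is then required? This paper gives one criterion that applies to a broad family of models, parametric or not.

### 1.1 Group Allocation Problems

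Write $[M]=\{1,\dots,M\}$. A group has $K\ge2$ roles, such as surgeon, anesthetist and nurse. Each role is filled from its own population of $M$ equally frequent types. A *cell* is a composition $x\in[M]^K$. A group in cell $x$ has an outcome in $[0,1]$ with cdf $F_x$ and mean $g(x)$. I call $g$ a *table* of size $M$. The feasible allocations and the maximum value are

$$\mathcal P=\Big\{p\ge0:\sum_{x:\,x_h=i}p(x)=\frac1M\ \text{ for all }h\in[K],\ i\in[M]\Big\},\qquad v=v(g)=\max_{p\in\mathcal P}g'p .$$

The regret of $p$ is $v-g'p$.

**Models:** A *model* $\mathcal G$ is a nonempty class of tables, of varying sizes, that is closed under relabeling, deleting and duplicating types. Formally, if $g\in\mathcal G$ has size $M$ and $\theta_1,\dots,\theta_K$ map $[M']$ to $[M]$, then $\mathcal G$ contains

$$(g\circ\theta)(x)=g(\theta_1(x_1),\dots,\theta_K(x_K)).$$

A model thus restricts how types interact, but does not say which type is which. It *admits floors* if it contains $\max\{g,t\}$ for every $g\in\mathcal G$ and $t\in[0,1]$. This allows for a fallback activity with mean $t$ that is open to every group.

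**The pilot:** The planner chooses the cells of $n$ groups, possibly at random and with repetitions, before seeing any outcome. Outcomes are independent given the cells. *Random assignment* is the design whose cells are independent and uniform.

Let $n^*(M,\varepsilon)$ be the smallest $n$ for which some design and some rule have regret at most $\varepsilon$ with probability at least $0.9$, for all outcome distributions whose table has size $M$ and lies in $\mathcal G$. Both the design and the rule may be tailored to $\mathcal G$.

**The index:** Take cells $y^1,\dots,y^s$, called parents, and a map $a:[K]\to[s]$. Their *recombination* under $a$ is the cell $(y_1^{a(1)},\dots,y_K^{a(K)})$. The number of parents it uses is the number of distinct values of $a$. For $j\in[K]$, consider the following property.

> $(P_j)$ For every $\gamma>0$ there is an $s$ such that, in every $g\in\mathcal G$, any $s$ cells $y^1,\dots,y^s$ have a recombination that uses at least $K-j+1$ parents and has mean greater than $\min_i g(y^i)-\gamma$.

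Property $(P_K)$ always holds. Property $(P_1)$ says that from enough good groups one can assemble an almost equally good group whose members all come from different parents.

The *index* $J$ of $\mathcal G$ is $0$ if every table in $\mathcal G$ is additive, that is, of the form $\sum_hu_h(x_h)$. Otherwise $J$ is the smallest $j$ for which $(P_j)$ holds. Put

$$\varphi_1(M)=M,\qquad \varphi_j(M)=M^j\log M\quad(j\ge2).$$

**Theorem.** *Fix $K$ and a model $\mathcal G$ with index $J$. The bounds below are for $M\to\infty$, with constants that may depend on $K$, $\mathcal G$ and $\varepsilon$.*

*(i) If $J=0$, then $n^*=0$. If $J\ge1$, then $n^*=O(\varphi_J(M))$ for every $\varepsilon>0$. This bound is attained under random assignment by a rule that depends on neither $\mathcal G$ nor $\varepsilon$.*

*(ii) For all sufficiently small $\varepsilon$, $n^*=\Omega(M)$ if $J\ge1$, and $n^*=\Omega(M^2)$ if $J\ge2$. If $J\ge2$ and $\mathcal G$ admits floors, then $n^*=\Omega(M^J\log M)$.*

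*(iii) There is a model with $K=3$ for which $n^*=\Omega(M^{5/2})$ and $n^*=O(M^{5/2}\log M)$ for every $\varepsilon\in(0,0.1]$.*

For models that admit floors, the only possible orders at small regret are therefore

$$0,\quad M,\quad M^2\log M,\quad M^3\log M,\quad\dots,\quad M^K\log M .$$

For these models, knowing the model and tailoring the pilot to it saves at most a constant factor in the worst case. For every model, with or without floors, a bounded number of observations per type suffices at every accuracy if and only if $J\le1$. For pairs, the order is determined for every model to within a factor $\log M$.

### 1.2 Examples

**Example 1 (one skill or two):** Suppose that each type has an unknown scalar ability and that $g$ is an unknown nondecreasing function of the members' abilities. Given $K^2+1$ parents, mark the $K$ ablest in each role. Some parent is unmarked. Filling each role from a different parent marked for that role gives a cell at least as good as the unmarked one. So $J=1$, and the pilot size is of order $M$ for every $K$.

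With two unknown abilities per type, the types can be mutually incomparable. Every table is then possible, and the order is $M^K\log M$.

**Example 2 (latent traits):** Suppose that $g$ is an unknown function of unknown traits lying in a fixed bounded Euclidean set, with a fixed Lipschitz constant. Among enough parents, $K$ have nearly the same traits in every role, so $(P_1)$ holds.

This covers matrices with entries in $[0,1]$ and rank bounded by a constant. Indeed, expanding the rows in a basis of rows of maximal volume gives factors with entries in $[-1,1]$.

**Example 3 (best subgroup or weakest pair):** Let $g(x)=\max_{|S|=j}f_S(x_S)$ with unknown functions $f_S$ and $j\ge2$. Keeping the best subgroup of one parent verifies $(P_j)$. The table $1\{x_1=\dots=x_j\}$ violates $(P_{j-1})$. The model admits floors, so the order is $M^j\log M$, and every order in the list occurs.

In contrast, the model $g(x)=\min_{|S|=2}f_S(x_S)$ admits floors and contains $1\{x_1=\dots=x_K\}$, so its order is $M^K\log M$. The best-pair and weakest-pair models have the same number of parameters, yet their exponents are $2$ and $K$.

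### 1.3 Discussions

Three qualifications apply. First, the results concern growth in $M$ at fixed $K$ and $\varepsilon$. The constants are far too large to plan an actual experiment, and the linear program has exponentially many variables.

Second, the pilot is one-shot. Sequential experiments are not classified here.

Third, the lower bounds use distinct roles and uninformative labels. The upper bounds also cover unequal type shares and roommates drawn from a single pool (section 4.4).

### 1.4 Plan of the paper

Section 2 reviews earlier work. Section 3 defines the rule and gives the approximation result on which it rests. Section 4 establishes the Theorem and treats the maximum value. Section 5 covers quantiles, section 6 applies the results to the choice of categories, and section 7 concludes. The longer proofs are in the appendix.

## 2 Related Literature and Contributions

The linear programming formulation, the interest in the maximum value and the quantile objective come from Bhattacharya (2006), whose asymptotics hold the set of types fixed. Graham, Imbens and Ridder (2014) evaluate reallocations along observed scalar inputs. Hazard and Kitagawa (2025) bound the regret of an entropy-regularized matching by the error of a first-stage estimate. Eichhorn, Banerjee and Kempe (2022) study sequential pairing with two hidden types and name larger teams as an open direction.

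The closest statistical results are those of Tang, Chen and Xu (2026) and Duan, Ma, Xia and Xu (2025). They learn a two-sided table of low rank from a number of pairs that is linear in $M$ up to logarithms. They provide efficient algorithms and entrywise guarantees, which I do not. The contribution here is a necessary and sufficient condition for a linear pilot that covers all models in the sense of section 1.1 and all group sizes, together with the exact order for all models that admit floors.

Several tools have precedents.

- Choosing among policies by penalized empirical welfare follows Mbakop and Tabord-Meehan (2021).
- Graphs and hypergraphs of bounded VC-type dimension can be approximated by rectangles or cylinder sets (Alon, Fischer and Newman 2007; Chernikov and Towsner 2020). Lemma 1 is a relative of these results, with a different hypothesis and an elementary proof. Its greedy step is in the spirit of Frieze and Kannan (1999).
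- The lower bounds hide a matching, as in the planted matching literature (Ding, Wu, Xu and Yang 2023).
- That hereditary classes can have only certain growth rates is familiar from graph enumeration (Scheinerman and Zito 1994).

The main obstacle is that an optimal allocation may use only $M$ of the $M^K$ cells. An approximation that is accurate on most cells can therefore miss it entirely. Lemma 2 and Proposition 1 overcome this by moving the allocation onto sets that are both large enough and simple enough to be evaluated from the pilot.

## 3 Mean Maximization: Set-up

### 3.1 Pooled cells

For a nonempty set $A$ of cells, let $F_A$ and $g_A$ be the averages of $F_x$ and $g(x)$ over $A$. Let $m_A(h,i)$ be the fraction of its cells with $x_h=i$. The useful sets are built by cutting some groups into subgroups, reassembling the subgroups in all ways, and discarding some of the results.

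Call cells *disjoint* if any two of them differ in every coordinate. Take disjoint cells $z^1,\dots,z^N$ and a partition $\Pi$ of the roles into $R$ blocks. For $\omega\in[N]^R$, let $z_\Pi(\omega)$ be the cell that takes the roles in block $b$ from $z^{\omega_b}$. The map $z_\Pi$ is one-to-one.

For $k\in[R]$, a *$k$-cylinder intersection* is a set of the form

$$\{\omega\in[N]^R:\ \omega_S\in D_S\text{ for all }S\subseteq[R]\text{ with }|S|=k\}.$$

Equivalently, it is defined by conditions that each involve at most $k$ coordinates. For $k=1$ it is a product set.

For an integer $q\ge1$, let $\mathcal A(\Pi,k,q)$ consist of all nonempty sets $z_\Pi([N]^R\setminus U)$. Here $U$ is a union of at most $q$ $k$-cylinder intersections, and $N$ and the $z^i$ are arbitrary. Counting the lists $(z^i)$ and the sets $D_S$ gives

$$\log|\mathcal A(\Pi,k,q)|\le (KM+1)\log M+q2^KM^k. \tag{1}$$

If $R=K$ and $k=1$, each member is a product set minus $q$ product sets, so

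$$\log|\mathcal A(\Pi,1,q)|\le(q+1)KM. \tag{2}$$

Define the complexity of $A$ by

$$\ell(A)=\min\Big\{\log\big(K^{K+1}2^q|\mathcal A(\Pi,k,q)|\big):\ A\in\mathcal A(\Pi,k,q)\Big\}.$$

It is finite for every nonempty $A$, as one sees by taking $R=k=K$. There are at most $K^{K+1}$ pairs $(\Pi,k)$, so $\sum_Ae^{-\ell(A)}\le1$.

### 3.2 LP formulation

Let $\Lambda$ be the set of weights $\lambda=(\lambda_A)\ge0$ such that $\sum_A\lambda_Am_A(h,i)\le1/M$ for all $h,i$. These weights sum to at most one. Each $\lambda\in\Lambda$ defines an allocation $p_\lambda\in\mathcal P$: spread mass $\lambda_A$ evenly over $A$, and group the remaining individuals at random. Since $g\ge0$,

$$g'p_\lambda\ge\sum_A\lambda_Ag_A .$$

Let $n_A$ be the number of pilot groups whose cell lies in $A$. Let $\hat F_A$ and $\hat g_A$ be the empirical cdf and the mean of their outcomes. For $\alpha\in(0,1)$, the sample problem is

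$$\hat v=\max_{\lambda\in\Lambda}\sum_A\lambda_A(\hat g_A-e_A),\qquad e_A=\sqrt{\frac{\ell(A)+\log(2/\alpha)}{2n_A}}, \tag{3}$$

where sets with $n_A=0$ receive no weight. Write $\hat p$ for the allocation defined by a solution. The model appears nowhere in (3).

### 3.3 Approximation by pooled cells

Let $\mu$ be the uniform distribution on $[N]^R$. The first lemma concerns a good set $G$ and a bad set $B$. Either cylinders nearly separate them, or random good points often have only bad recombinations.

**Lemma 1.** *Let $k\in[R]$, $s\ge1$ and $\eta\in(0,1]$, and put $\beta=\eta^{s+s^R}/2$. For any $G,B\subseteq[N]^R$, at least one of the following holds.*

*(a) Some union $U$ of at most $s/\beta$ $k$-cylinder intersections satisfies $\mu(G\cap U)\le\eta$ and $\mu(B\setminus U)\le\eta$.*

*(b) Draw $\omega^1,\dots,\omega^s$ independently from $\mu$. With probability at least $\beta$, all of them lie in $G$, and $(\omega_1^{a_1},\dots,\omega_R^{a_R})\in B$ for every $(a_1,\dots,a_R)\in[s]^R$ in which no value occurs more than $k$ times.*

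Proof. Appendix ∎

The second lemma turns a list of good groups into a large and simple set of cells that is almost as good.

**Lemma 2.** *Suppose that $\mathcal G$ satisfies $(P_j)$, and let $\gamma\in(0,1)$. There are $c_0>0$ and $q$ with the following property. Let $z^1,\dots,z^N$ be disjoint cells of a table $g\in\mathcal G$, each with mean at least $t$. Then there are a partition $\Pi$ with $R\ge K-j+1$ blocks and a union $U$ of at most $q$ $(R-K+j)$-cylinder intersections such that $A=z_\Pi([N]^R\setminus U)$ satisfies*

$$|A|\ge c_0N^R,\qquad g_A\ge t-(K+1)\gamma .$$

Proof. Appendix ∎

Given $j$, $c$ and $q$, call $A$ *regular* if, for some $\Pi$ with $R\ge K-j+1$ blocks,

$$A\in\mathcal A(\Pi,R-K+j,q)\quad\text{and}\quad|A|\ge cM^R .$$

**Proposition 1** *(approximation). Suppose that $\mathcal G$ satisfies $(P_j)$, and let $\varepsilon\in(0,1)$. There are $c>0$ and $q$, not depending on $M$, such that for every $g\in\mathcal G$ some $\lambda\in\Lambda$ supported on regular sets has $\sum_A\lambda_Ag_A\ge v-\varepsilon$.*

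Proof. Appendix ∎

The exponent in the Theorem comes from an exact balance. A regular set contains at least a fraction $cM^{R-K}$ of all cells. A random pilot of size $M^j\log M$ therefore places of order $M^{R-K+j}\log M$ groups in it. By (1), this pays for the complexity of the set, whatever $R$ turns out to be.

## 4 Mean Maximization: Sample Size

### 4.1 Solutions

**Proposition 2** *(upper bound). Let the pilot be randomly assigned, with $M\ge2$.*

*(i) For any outcome distributions on $[0,1]$, $\Pr(\hat v\le g'\hat p\le v)\ge1-\alpha$.*

*(ii) Suppose that $\mathcal G$ satisfies $(P_j)$, and let $\varepsilon\in(0,1)$. There is a constant $C=C(K,\mathcal G,\varepsilon,\alpha)$ such that, if $g\in\mathcal G$ and $n\ge C\varphi_j(M)$,*

$$\Pr(v-\varepsilon\le\hat v\le g'\hat p\le v)\ge1-2\alpha .$$

Proof. Fix $A$. Given which pilot groups fall in $A$, their outcomes are independent draws from $F_A$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) bounds the conditional probability that $\sup|\hat F_A-F_A|>e_A$ by $2\exp(-2n_Ae_A^2)=\alpha e^{-\ell(A)}$. Hence, with probability at least $1-\alpha$,

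$$\sup_y|\hat F_A(y)-F_A(y)|\le e_A\quad\text{for all }A\text{ with }n_A>0. \tag{4}$$

On this event $|\hat g_A-g_A|\le e_A$, which proves (i).

For (ii), apply Proposition 1 with $\varepsilon/2$. Let $A$ be regular and put $k=R-K+j$. Then $En_A\ge cnM^{R-K}$. This is at least $cCM^k\log M$ if $j\ge2$, and at least $cCM$ if $j=1$. By (1) and (2) respectively, a large enough $C$ ensures that

$$En_A\ge16\varepsilon^{-2}\{\ell(A)+\log(2/\alpha)\}.$$

Chernoff's bound gives $\Pr(n_A<En_A/2)\le\exp(-En_A/8)\le\alpha e^{-\ell(A)}$. So, with probability at least $1-\alpha$,

$$e_A\le\varepsilon/4\quad\text{for all regular }A. \tag{5}$$

Under (4) and (5), the weights of Proposition 1 give $\hat v\ge\sum_A\lambda_A(g_A-2e_A)\ge v-\varepsilon$. ∎

When $g$ is additive, every allocation is optimal. Together with Proposition 2 at $\alpha=0.05$, this proves part (i) of the Theorem. Part (ii) is the next result.

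**Proposition 3** *(lower bounds). For all sufficiently small $\varepsilon$:*

*(a) if $J\ge1$, then $n^*=\Omega(M)$;*

*(b) if $J\ge2$ and $\mathcal G$ admits floors, then $n^*=\Omega(M^J\log M)$;*

*(c) if $J\ge2$, then $n^*=\Omega(M^2)$.*

Proof. Appendix ∎

### 4.2 Maximum value

By Proposition 2(i), $[\hat v,1]$ is a confidence interval for $v$ that requires no model. Under the conditions of Proposition 2(ii), $[\hat v,\hat v+\varepsilon]$ is a two-sided interval with coverage at least $1-2\alpha$. Neither statement requires a unique or well-separated optimum.

When $J\ge2$ and floors are admitted, the sample size for the two-sided interval cannot be reduced by more than a logarithmic factor under random assignment.

**Proposition 4.** *Suppose that $J\ge2$ and that $\mathcal G$ admits floors. There are $c,\gamma>0$ such that the following holds under random assignment with $M\ge K$ and $n\le cM^J$. Any interval that covers $v$ with probability at least $0.9$ throughout the model has, for some population in the model, length at least $\gamma$ with probability at least $0.7$.*

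Proof. Appendix ∎

### 4.3 Fractional exponents without floors

The outcomes of poor groups can carry clues about which groups are good. A floor erases these clues. If the model guarantees that they are present, the exponent need not be an integer.

Let $K=3$. For arbitrary bits $b_i$ and $W_{il}$, and for $l,l'\ne i$, define

$$f(i,i,i)=b_i,\quad f(i,i,l)=\frac{1+W_{il}}{10},\quad f(i,l,i)=\frac{3+(W_{il}\oplus b_i)}{10},\quad f(i,l,l')=\frac12, \tag{6}$$

where $\oplus$ is addition modulo 2. The bit $b_i$ can be decoded from two poor cells, but only if the pilot contains both.

**Proposition 5.** *For the model consisting of all tables $f\circ\theta$ with $f$ as in (6), and for every $\varepsilon\in(0,0.1]$, $n^*=\Omega(M^{5/2})$ and $n^*=O(M^{5/2}\log M)$.*

Proof. Appendix ∎

This is part (iii) of the Theorem.

### 4.4 Extensions

**A single pool:** For roommates drawn from one pool, treat the beds as roles. Assigning beds at random turns any room allocation into an element of $\mathcal P$, and forgetting the beds goes the other way. Outcome distributions are preserved. Proposition 2 therefore applies whenever the symmetric table lies in a model satisfying $(P_j)$. I do not claim the lower bounds in this case, because same-type rooms can be formed without any data.

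**Unequal shares:** Suppose that types have arbitrary known shares and that the pilot samples each role from those shares. For each role, lay the types along $[0,1]$ as intervals with these lengths. Give each individual a uniform position within the interval of his or her type. Now use the $M'=\lceil KM/\varepsilon\rceil$ equal subintervals as new types. The pilot is a random assignment for them.

Fewer than $M$ new types per role straddle a boundary, so cells containing such a type have mass at most $\varepsilon$ under any allocation. On all other cells, the new table agrees with a member of $\mathcal G$. Selecting the $z^i$ only among these cells in the proof of Proposition 1 costs an extra $\varepsilon$. The upper bounds thus hold uniformly over the shares.

## 5 Quantiles

A model for the quantiles of individual cells does not determine the quantiles of their mixture. Exceedance probabilities do mix linearly, so I impose the model on them.

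Let outcomes now be arbitrary real numbers. Define

$$g^y(x)=\Pr(Y\ge y\mid x),\qquad F_p=\sum_xp(x)F_x,$$

$$Q_\tau(F)=\inf\{y:F(y)\ge\tau\},\qquad V(\tau)=\sup_{p\in\mathcal P}Q_\tau(F_p).$$

Solve (3) with the outcome $1\{Y\ge y\}$, and call the results $\hat v(y)$ and $\hat p(y)$. The function $\hat v(y)$ is a left-continuous step function that vanishes for large $y$. Let $\hat y_\tau$ be the largest $y$ with $\hat v(y)>1-\tau$, and set $\hat p_\tau=\hat p(\hat y_\tau)$. If there is no such $y$, set $\hat y_\tau=-\infty$ and choose any allocation.

**Proposition 6.** *Suppose that $\mathcal G$ satisfies $(P_j)$ and that $g^y\in\mathcal G$ for every $y$. Let $\varepsilon\in(0,1)$ and $M\ge2$. There is $C=C(K,\mathcal G,\varepsilon,\alpha)$ such that, under random assignment with $n\ge C\varphi_j(M)$, with probability at least $1-2\alpha$,*

$$V(\tau-\varepsilon)\le\hat y_\tau\le Q_\tau(F_{\hat p_\tau})\le V(\tau)\quad\text{for all }\tau\in(\varepsilon,1).$$

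Proof. The events (4) and (5) do not depend on $y$, and (4) also controls left limits. So the proof of Proposition 2, run with $\varepsilon/2$, gives

$$v(g^y)-\varepsilon/2\le\hat v(y)\le(g^y)'\hat p(y)\quad\text{for all }y.$$

Take any $p$ and let $y=Q_{\tau-\varepsilon}(F_p)$. Then $(g^y)'p\ge1-\tau+\varepsilon$, so $\hat v(y)>1-\tau$ and $\hat y_\tau\ge y$. This gives the first inequality. Under $\hat p_\tau$, the probability of an outcome below $\hat y_\tau$ is less than $\tau$, which gives the second. The third is immediate. ∎

No density or tail condition is needed. For example, suppose that outcomes increase stochastically with each member's unknown scalar ability. By Example 1, a single pilot of order $M$ then serves every quantile objective.

## 6 Application: The Number of Categories

In his empirical work, Bhattacharya (2006) sorts students into two, three or four categories, and notes that finer categories raise the attainable value. McAfee (2002) showed that, in a one-dimensional model and under distributional conditions, two classes capture at least half of the gain from sorting. The index identifies the models in which a bounded number of categories is enough.

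Say that $p$ *uses $D$ categories* if the types in each role can be split into at most $D$ classes so that $p(x)$ depends only on the classes of $x_1,\dots,x_K$.

**Proposition 7.** *If $J\le1$, then for every $\varepsilon>0$ there is a $D$, independent of $M$, such that every $g\in\mathcal G$ has an allocation with regret at most $\varepsilon$ that uses $D$ categories. If $J\ge2$, there is a $\gamma>0$ such that, for every $M\ge K$, some table of size $M$ in $\mathcal G$ requires at least $\gamma M/K^2$ categories for regret at most $\gamma/2$.*

Proof. Appendix ∎

Thus a model can be learned from a linear pilot exactly when coarse categories are nearly sufficient. The right categories depend on the table, and need not be those the planner would have chosen in advance.

## 7 Conclusion

The severity of the small-cell problem is governed by how far good groups can be broken up and recombined without loss. For models that admit floors, this gives the exact order of the smallest adequate one-shot pilot, and random assignment attains that order. For all models in the sense of section 1.1, it separates linear pilots from those that are at least quadratic.

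Three questions remain open: which exponents occur without floors, how much sequential designs can save, and when these sample sizes can be achieved with efficient computation.

## 8 Appendix

### 8.1 Proofs

**Lemma 1:**

**Proof.** Put $\delta=\beta/s$, and start with $B'=B$ and $U=\emptyset$. As long as some $k$-cylinder intersection $C$ satisfies

$$\mu(C\cap B')\ge\delta\quad\text{and}\quad\mu(C\cap G)\le\eta\,\mu(C\cap B'),$$

add $C$ to $U$ and remove it from $B'$. The pieces removed from $B'$ are disjoint. So there are at most $1/\delta$ steps, and $\mu(G\cap U)\le\eta$. If $\mu(B')\le\eta$ at the end, then (a) holds.

Otherwise $\mu(B')>\eta$. By the stopping rule, every $k$-cylinder intersection $C$ satisfies

$$\mu(C\cap G)\ge\eta\{\mu(C\cap B')-\delta\}. \tag{7}$$

Call $(\omega_1^{a_1},\dots,\omega_R^{a_R})$ a mixed point if no value occurs more than $k$ times among the $a_b$. For $0\le i\le s$, let $E_i$ be the event that

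- $\omega^1,\dots,\omega^i$ lie in $G$,
- $\omega^{i+1},\dots,\omega^s$ lie in $B'$, and
- all mixed points lie in $B$.

The event $E_0$ occurs if all $s^R$ points $(\omega_1^{a_1},\dots,\omega_R^{a_R})$ lie in $B'$. Applying Jensen's inequality once for each coordinate gives $\Pr(E_0)\ge\mu(B')^{s^R}\ge\eta^{s^R}$.

Now condition on all draws except $\omega^i$. Each mixed point involves at most $k$ coordinates of $\omega^i$. The values of $\omega^i$ that put all mixed points in $B$ therefore form a $k$-cylinder intersection $C$, possibly empty. The events $E_{i-1}$ and $E_i$ impose the same conditions on the other draws. They require $\omega^i\in C\cap B'$ and $\omega^i\in C\cap G$ respectively. By (7),

$$\Pr(E_i)\ge\eta\{\Pr(E_{i-1})-\delta\}.$$

Hence $\Pr(E_s)\ge\eta^{s+s^R}-s\delta=\beta$, which is (b). ∎

**Lemma 2:**

**Proof.** Put $r=K-j+1$, and let $s$ correspond to $\gamma$ in $(P_j)$. Starting from $c_1=1$, define

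$$\eta_R=\gamma c_R/2,\qquad\beta_R=\eta_R^{s+s^R}/2,\qquad c_{R+1}=\beta_R/(2s^K).$$

These sequences decrease. For a partition $\Pi$ with $R$ blocks, let

$$G_\Pi=\{\omega\in[N]^R:\ g(z_\Pi(\omega))\ge t-(R-1)\gamma\}.$$

Among the partitions with $\mu(G_\Pi)\ge c_R$, choose one with the most blocks. The one-block partition qualifies, so a choice exists. Put

$$G=G_\Pi,\qquad B=\{\omega:\ g(z_\Pi(\omega))<t-R\gamma\}.$$

Draw $\omega^1,\dots,\omega^s$ independently from $\mu$, and take the cells $z_\Pi(\omega^i)$ as parents.

First consider a map $a:[K]\to[s]$ that is not constant on some block. Splitting the blocks according to $a$ gives a partition $\Pi'$ with $R'>R$ blocks. The variables $\omega_b^i$ are independent and uniform, so the recombination equals $z_{\Pi'}(\omega')$ with $\omega'$ uniform on $[N]^{R'}$. If its mean is at least $t-R\gamma$, then $\omega'\in G_{\Pi'}$. By maximality, this has probability less than $c_{R'}\le c_{R+1}$. There are at most $s^K$ such maps. So, outside an event of probability at most $\beta_R/2$, every recombination that splits a block has mean below $t-R\gamma$.

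Next let $H$ be the event that all $\omega^i$ lie in $G$, and that every recombination that keeps the blocks intact and uses at least $r$ parents has mean below $t-R\gamma$. I claim that

$$\Pr(H)<\beta_R. \tag{8}$$

If not, some draw lies in $H$ and outside the exceptional event above. Its parents all have means at least $t-(R-1)\gamma$. All its recombinations that use at least $r$ parents have means below $t-R\gamma$. This contradicts $(P_j)$.

If $R<r$, the second condition in $H$ is vacuous, and $\Pr(H)\ge c_R^s\ge\beta_R$. Thus (8) forces $R\ge r$.

Put $k=R-r+1=R-K+j$. A recombination that keeps the blocks intact and uses at least $r$ parents takes at most $k$ blocks from any one parent. The event in Lemma 1(b) is therefore contained in $H$. By (8), alternative (b) fails for $\eta=\eta_R$, so alternative (a) holds.

The complement of the resulting $U$ has measure at least $c_R-\eta_R\ge c_R/2$. At most a fraction $\eta_R/(c_R/2)=\gamma$ of it lies in $B$. Since $0\le g\le1$, it follows that $g_A\ge t-R\gamma-\gamma$. Take $c_0=c_K/2$ and $q=\lceil s/\beta_K\rceil$. ∎

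**Proposition 1:**

**Proof.** Put $\gamma=1/\lceil(4K+2)/\varepsilon\rceil$ and $\kappa=\varepsilon\gamma^K/(2K)$. Take $c_0$ and $q$ from Lemma 2, and put $c=c_0\kappa^K$.

Suppose that the maximum of $\sum_A\lambda_Ag_A$ over weights supported on regular sets is below $v-\varepsilon$. By LP duality there are prices $u_h(i)\ge0$ such that, with $u(x)=\sum_hu_h(x_h)$,

$$\frac1M\sum_{h,i}u_h(i)<v-\varepsilon,\qquad\frac1{|A|}\sum_{x\in A}u(x)\ge g_A\quad\text{for all regular }A. \tag{9}$$

An optimal $p$ then has $(g-u)'p>\varepsilon$. Since $g-u\le1$, it gives mass at least $\varepsilon/2$ to the cells with $g-u\ge\varepsilon/2$. On these cells every price $u_h(x_h)$ lies in $[0,1)$.

Round the prices down to multiples of $\gamma$. There are at most $\gamma^{-K}$ rounded price vectors on these cells. So one vector is shared by a set $E$ of such cells with $p(E)\ge\varepsilon\gamma^K/2$. Let $u_0$ be the sum of its coordinates.

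Choose a maximal family $z^1,\dots,z^N$ of disjoint cells in $E$. Every cell of $E$ agrees with some $z^i$ in some role, so $p(E)\le KN/M$. Hence $N\ge\kappa M$.

Each $z^i$ has mean at least $u_0+\varepsilon/2$. Lemma 2 now provides a regular set $A$ with

$$g_A\ge u_0+\varepsilon/2-(K+1)\gamma\ge u_0+K\gamma .$$

Every cell of $A$ takes each role from one of the $z^i$, so $u<u_0+K\gamma$ on $A$. This contradicts (9). ∎

**Proposition 3:**

**Proof.** All outcomes in this proof are Bernoulli. I use the following form of Fano's inequality. Suppose that the table depends on a random parameter that is independent of the design. Suppose also that each fixed allocation achieves some goal with probability at most $e^{-L}$, while the chosen allocation achieves it with probability at least $1/2$. Then the mutual information $I$ between the parameter and the outcomes, given the design, satisfies

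$$I\ge L/2-\log2. \tag{10}$$

One may also condition on further variables independent of the parameter, provided that the bound $e^{-L}$ holds conditionally.

*Part (a).* Take a non-additive $g_0\in\mathcal G$, of size $m$ and with average entry $\bar g$. The uniform allocation is strictly positive. If it were optimal, $g_0$ would be orthogonal to every array with zero marginals, and hence additive. So $\Delta=v(g_0)-\bar g>0$.

Let all $\theta_h(i)$ be independent and uniform on $[m]$, and put $g=g_0\circ\theta$. With probability tending to one, each value of each $\theta_h$ has frequency at least $(1-\Delta/4)/m$. An optimal allocation for $g_0$, scaled by $1-\Delta/4$, then fits within these frequencies. Hence $v(g)\ge v(g_0)-\Delta/4$. For $\varepsilon\le\Delta/4$ and large $M$, an adequate rule must therefore achieve $g'p\ge\bar g+\Delta/2$ with probability at least $1/2$.

For fixed $p$, the variable $g'p$ has mean $\bar g$. It changes by at most $1/M$ when one of the $KM$ variables $\theta_h(i)$ changes. The bounded differences inequality gives $L=M\Delta^2/(2K)$. Since $I\le n\log2$, (10) yields $n=\Omega(M)$.

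*Preparation for (b) and (c).* Let $d(x)$ be the number of distinct coordinates of $x$. Since $J\ge2$, property $(P_{J-1})$ fails for some tolerance $2\gamma$. Restrict a violating table to its parents, duplicating types if necessary, and let $t$ be the smallest parent mean minus $\gamma$. This gives, for every $s\ge K$, a table $f\in\mathcal G$ of size $s$ and a number $t\in[\gamma,1-\gamma]$ with

$$f(i,\dots,i)\ge t+\gamma\ \text{ for all }i,\qquad f(x)\le t\ \text{ if }d(x)\ge K-J+2. \tag{11}$$

Take such an $f$ of size $M$. Partition $[M]$ into intervals with at least $w$ elements each. Let $\sigma_1,\dots,\sigma_K$ be independent and uniform among the permutations that preserve every interval, and put $g=f\circ\sigma$. Then $v(g)\ge t+\gamma$, so for $\varepsilon\le\gamma/2$ an adequate rule must achieve $g'p\ge t+\gamma/2$. I claim that, for every fixed $p\in\mathcal P$,

$$\Pr(g'p\ge t+\gamma/2)\le K^2\,4^M\,w^{-\gamma M/K^2}. \tag{12}$$

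By (11), the event requires mass at least $\gamma/2$ on the cells with $d(\sigma(x))<K$. So for some pair of roles $h<h'$ the variable

$$Z=M\,p\{x:\sigma_h(x_h)=\sigma_{h'}(x_{h'})\}$$

is at least $\gamma M/K^2$. By Markov's inequality, it suffices to show that $Ew^Z\le4^M$ for each pair.

The $(h,h')$ marginal of $p$, multiplied by $M$, is doubly stochastic. By Birkhoff's theorem it is an average of permutation matrices, and by convexity it suffices to treat one of them. Then $Z$ counts the agreements of $\sigma_{h'}^{-1}\sigma_h$ with a fixed permutation. Since $(b-m)!/b!\le(e/b)^m$ for $0\le m\le b$, agreement on a given set $S$ has probability at most $(e/w)^{|S|}$. Thus

$$Ew^Z\le E(1+w)^Z\le\sum_{S\subseteq[M]}w^{|S|}(e/w)^{|S|}\le4^M,$$

which proves (12).

*Part (b).* Replace $f$ by $\max\{f,t\}$, and take $w=M$. By (12), $L=(\gamma/K^2)M\log M-O(M)$.

A pilot cell $x$ has mean exactly $t$ unless $d(\sigma(x))\le K-J+1$. Since $\sigma(x)$ is uniform, this exception has probability at most $K^KM^{1-J}$. Any Bernoulli law has Kullback–Leibler divergence at most $\log(1/\gamma)$ from Bernoulli$(t)$. Mutual information is at most the expected divergence from any fixed law, so

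$$I\le nK^KM^{1-J}\log(1/\gamma).$$

Now (10) gives $n=\Omega(M^J\log M)$.

*Part (c).* Start from (11) with $s$ very large. Color each $K$-element subset of $[s]$ by the values of $f$ on its $K!$ orderings, rounded down to multiples of $1/M$. Ramsey's theorem gives $M$ elements all of whose $K$-element subsets have the same color. Restrict $f$ to them. Then (11) still holds. Moreover, cells with $K$ distinct coordinates in the same relative order have means within $1/M$ of each other.

Choose a constant integer $w$ with $(\gamma/K^2)\log w\ge1+\log4$, and use intervals with between $w$ and $2w$ elements. Let $\rho_1,\dots,\rho_K$ be further independent uniform permutations of $[M]$. Put $g=f\circ\sigma\circ\rho$, and condition on $\rho$ as well as on the design. By (12), $L\ge M-2\log K$.

Consider a pilot cell $x$. With probability at most $K^2w/M$, two coordinates of $\rho(x)$ lie in the same interval. The outcome then carries at most $\log2$ of information about $\sigma$.

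Otherwise $\sigma$ does not change the relative order of these coordinates, and the mean is confined to a fixed interval of length $1/M$. The outcome law is then a mixture that puts weight $1-1/M$ on a law not depending on $\sigma$. It carries at most $(\log2)/M$ of information.

The outcomes are independent given $\sigma$, so these bounds may be added:

$$I\le n(K^2w+1)(\log2)/M .$$

By (10), $n=\Omega(M^2)$. ∎

**Proposition 4:**

**Proof.** Use Bernoulli outcomes and the random table $f\circ\sigma$ from part (b) above, whose value is at least $t+\gamma$. The constant table $t$ is also in $\mathcal G$, since it is obtained by duplicating one cell of $f$.

Put $r=K-J+1<K$, and let $\sigma'$ be an independent copy of $\sigma$. Let $T$ count the cells with $d(\sigma(x))\le r$ and $d(\sigma'(x))\le r$. The chi-squared divergence of the mixture from the law of the data under the constant table satisfies

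$$1+\chi^2=E\Big[1+\frac1{M^K}\sum_x\frac{(f(\sigma(x))-t)(f(\sigma'(x))-t)}{t(1-t)}\Big]^n\le E\exp\Big(\frac{nT}{\gamma^2M^K}\Big).$$

By symmetry, take $\sigma$ to be the identity. A cell with $d(x)\le r$ has the form $x_h=\omega_{a(h)}$, with $a:[K]\to[r]$ and $\omega\in[M]^r$. If it is counted by $T$, then $\sigma'_h(x_h)=\sigma'_{h'}(x_{h'})$ for some $h<h'$.

When $a(h)\ne a(h')$, this equation leaves $M^{r-1}$ choices of $\omega$. Otherwise it leaves $Z_{hh'}M^{r-1}$ choices, where $Z_{hh'}$ counts the agreements of $\sigma'_h$ and $\sigma'_{h'}$. Hence

$$T\le K^KM^{r-1}\sum_{h<h'}(1+Z_{hh'}).$$

Each $Z_{hh'}$ is distributed as the number of fixed points of a uniform permutation, so $E\exp(\xi Z_{hh'})\le\exp(e^\xi-1)$ for $\xi\ge0$. Also $nM^{r-1-K}\le c$. Hölder's inequality now gives

$$1+\chi^2\le\exp(\xi+e^\xi-1),\qquad\xi=cK^{K+2}/\gamma^2 .$$

For small $c$, the total variation distance is therefore at most $0.1$. Under the constant table, the interval contains $t$ with probability at least $0.9$. It contains a point at or above $t+\gamma$ with probability at least $0.8$. Both happen with probability at least $0.7$. ∎

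**Proposition 5:**

**Proof.** Call $\theta_h(i)$ the label of type $i$ in role $h$. Call a cell *pure* if its three labels agree.

*Lower bound.* Let $\theta_1$ be the identity, and let $\theta_2,\theta_3$ be independent uniform permutations. Let all bits be independent and fair, and let outcomes equal their means. Call $i$ *exposed* if the pilot contains the label pattern $(i,i,i)$, or both $(i,i,l)$ and $(i,l,i)$ for some $l\ne i$.

Suppose that $n_i$ pilot cells have first coordinate $i$. Each has the first pattern with probability $M^{-2}$. Each ordered pair of them has the second with probability at most $M^{-2}(M-1)^{-1}$. So

$$\Pr(i\text{ is exposed})\le n_iM^{-2}+\min\{1,2n_i^2M^{-3}\}\le3n_iM^{-3/2}.$$

Given $\theta$ and the design, the bit $b_i$ of an unexposed type is independent of the data. Every cell other than the pure cell of an exposed type thus has conditional expected value at most $1/2$. The expected value of any rule is at most $1/2+3nM^{-5/2}$.

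On the other hand, $Ev\ge3/4-o(1)$. To see this, use the pure cells with $b_i=1$. Group each remaining first member with the two types carrying the next remaining label, in cyclic order, which yields $1/2$. An adequate rule has expected regret at most $0.2$, so $n=\Omega(M^{5/2})$.

*Upper bound.* Put $\delta=\varepsilon/5$. Make each type in roles 2 and 3 an *anchor* independently with probability $C/\sqrt M$, where $C$ is a large constant. Run every cell containing an anchor $\lceil C\log M\rceil$ times. With probability tending to one, each of these roles has between one and $2C\sqrt M$ anchors; otherwise abandon the pilot. The pilot thus has size $O(M^{5/2}\log M)$. Distinct values in (6) differ by at least $0.1$, so Hoeffding's inequality shows that all visited means are recovered exactly with probability tending to one.

The mean of a cell reveals which of its other members share the label of its first member. The planner therefore learns this for every cell, visited or not. In particular, all cells of value $1/2$ are known.

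Suppose that there are at least $\delta M$ disjoint pure cells. With probability at least $1-\exp(-\delta C^2)$, one of them has anchors $y_0,z_0$ in roles 2 and 3, and the planner recognizes it. The value of any pure cell $(x,y,z)$ can then be read from the visited cells $(x,y,z_0)$ and $(x,y_0,z)$ using (6). If there are fewer than $\delta M$ disjoint pure cells, every allocation gives mass at most $3\delta$ to pure cells.

Call a label *rare* in a role if fewer than $\delta M$ types in that role carry it. With probability tending to one, each label that is not rare in role 2 or 3 has an anchor in that role. A cell in which only the second member shares the first member's label is then known, unless that label is rare in role 2. The same holds for role 3.

Set all unknown values to zero, and choose an optimal allocation for the resulting table $\tilde g\le g$. It remains to bound $v(\tilde g)$ from below.

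Take an allocation that is optimal for $g$. Consider its part on cells where only the second member shares the first member's label and that label is rare in role 2. Reshuffle the second members at random within this part. Marginals are preserved. Each rare label has mass at most $\delta$, so all but at most $\delta$ of the mass of this part moves to known cells of value $1/2$. This exceeds their previous value. Do the same for role 3.

Allowing also for the pure cells gives $v(\tilde g)\ge v(g)-5\delta$. So the regret is at most $\varepsilon$, with probability at least $0.9$ for large $C$ and $M$. ∎

**Proposition 7:**

**Proof.** If $J=0$, one category suffices. Let $J=1$, and take $\lambda$ from Proposition 1 with $\varepsilon/2$. Each set in its support is a product set minus $q$ product sets, and satisfies $m_A(h,i)\le1/(cM)$.

Apply Maurey's sampling method. Draw $T$ sets independently, choosing $A$ with probability $\lambda_A$ and nothing with the remaining probability. Let $\tilde p$ put mass $1/T$ evenly on each set drawn, and write $\tilde p_h$ for its marginals. Then $Eg'\tilde p\ge v-\varepsilon/2$. Each $\tilde p_h(i)$ has mean at most $1/M$ and standard deviation at most $1/(cM\sqrt T)$. The total excess

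$$X=\sum_{h,i}\big(\tilde p_h(i)-1/M\big)_+$$

therefore has mean at most $K/(c\sqrt T)$. For a large constant $T$, some draw has $g'\tilde p-X\ge v-\varepsilon$.

Multiply $\tilde p(x)$ by $\prod_h\min\{1,1/(M\tilde p_h(x_h))\}$. This removes mass at most $X$ and brings every marginal down to at most $1/M$. Group the remaining individuals at random. The result has regret at most $\varepsilon$. It depends on each type only through its membership in the sides of at most $T(q+1)$ product sets, so it uses $2^{T(q+1)}$ categories.

Now let $J\ge2$, and take $f$ of size $M$ as in (11). Suppose that $p$ uses $D$ categories. Given $x_h$ and the class of $x_{h'}$, the coordinate $x_{h'}$ is uniform on its class. Hence

$$p\{x_h=x_{h'}\}\le E_p\big[1/|\text{class of }x_{h'}|\big]\le D/M .$$

It follows that $f'p\le t+K^2D/(2M)$, while $v(f)\ge t+\gamma$. Regret at most $\gamma/2$ therefore requires $D\ge\gamma M/K^2$. ∎
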